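\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newenvironment{pf}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1.}]}{\hfill$\square$\end{trivlist}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\df}{def}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\all}{\mathrm{all}}
\newcommand{\fin}{\hfill$\diamond$}

\begin{document}

\title{\bf\Large On the Complexity of the Input Selection Problem for Networks of Linear Agents with Prescribed Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the dynamics of the agents determine the complexity of selecting the inputs of a network. We fix a finite library of controllable and observable linear agents, connect copies of them by links whose gains are independent free parameters, and seek a cheapest set of input channels that makes the network structurally controllable. A library with one integrator gives the dedicated input selection problem, which is known to be polynomial. To every library we attach a positive integer $\kappa$, computed from the agents' system matrices at the poles. If $\kappa\ge2$, the problem is NP-hard, and for large $\kappa$ it is NP-hard to approximate within $\frac12\ln\kappa-O(\ln\ln\kappa)$. Under a nesting assumption on the channels, it is polynomially solvable if $\kappa=1$, and approximable within $1+\ln(\kappa+1)$ in general. The assumption always holds in leader selection, where each agent has one input and one output channel of arbitrary dimensions, so that problem is classified for every library. On strongly connected networks the threshold moves: for leader selection, and for scalar channels, the problem is polynomial if $\kappa\le2$ and NP-hard otherwise. The results are illustrated on libraries of identical and of heterogeneous agents.
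\end{abstract}

\section{Introduction}

Large-scale control systems are usually assembled from many copies of a few kinds of subsystems, such as vehicles, generators or tanks. The dynamics of each kind are known well, whereas the strengths of the couplings are not. Since only some of the subsystems can be actuated, one would like to find a cheapest choice that makes the whole network controllable. In this paper, we ask for which subsystem dynamics this can be done efficiently.

An \emph{agent type} $\tau$ is a controllable and observable triple $(A_\tau,B_\tau,C_\tau)$ of rational matrices, with state dimension $n_\tau\ge1$. The columns of $B_\tau$ are partitioned into nonzero blocks, called \emph{input channels}, and the rows of $C_\tau$ into nonzero blocks, called \emph{output channels}. A \emph{library} $\Gamma$ is a nonempty finite set of types. A \emph{network} over $\Gamma$ consists of finitely many agents, each a copy of some type, and a set of \emph{links}, each from an output channel to an input channel. Links from an agent to itself are allowed, but not required.

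Let $A,B,C$ be the block diagonal matrices that collect the agents' matrices. If the input channels in a set $\cJ$ receive external signals, the network evolves as
\begin{equation}\label{eq:net}
\dot x(t)=(A+BWC)x(t)+B_{\cJ}u(t),
\end{equation}
where $x\in\mathbb R^n$ and $B_\cJ$ contains the columns of $B$ that belong to the channels in $\cJ$. The gain matrix $W$ has a full block of independent free parameters for each link, and zeros elsewhere. We call $\cJ$ \emph{feasible} if \eqref{eq:net} is \emph{structurally controllable}, i.e., controllable for some, and hence almost every, such $W$. For a fixed library, the problem is posed as follows.

\noindent$\mathcal P(\Gamma)$\quad Given a network over $\Gamma$ and a rational cost $c_p\ge0$ for each input channel $p$, determine
\begin{equation}
\cJ^*=\arg\min_{\cJ}\ \sum_{p\in\cJ}c_p\qquad\text{s.t. }\cJ\text{ is feasible.}
\end{equation}
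A channel that cannot be actuated is modeled by a prohibitive cost.\fin

A type is \emph{single-channel} if it has one input and one output channel, of any dimensions. For such types, $\mathcal P(\Gamma)$ is the \emph{leader-selection} problem on a digraph with matrix-valued edge weights. At the other extreme, if all channels are scalar, then every signal is wired and actuated separately.

\begin{remark}
Transposing the types and reversing the links turns each result below into a result on output selection for structural observability.\fin
\end{remark}

For $\Gamma=\{1/s\}$, \eqref{eq:net} is a structural system in the sense of Lin \cite{Lin} with dedicated inputs. Answering a question of Commault and Dion \cite{CD}, Pequito, Kar and Aguiar \cite{PKA} showed that input selection for structural systems is NP-hard when an input may drive several states, and polynomial when the inputs are dedicated. They applied these results to leader selection for scalar agents. Later work treated costs, faster algorithms and approximations \cite{PKAcost,OlsStruct,MCB}; see the survey \cite{RAP}. When the entire system matrix is given numerically, the selection problem is NP-hard even for dedicated inputs \cite{Ols}; see also \cite{BJ}.

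For agents with richer dynamics, the literature has concentrated on \emph{testing} controllability \cite{WCWT}. Commault and Kibangou \cite{CK} treat the generic case for identical single-input single-output (SISO) agents. Zhang and Zhou \cite{ZZ} give a polynomial test for heterogeneous subsystems, and prove that a related link design problem is NP-hard. Zhao et al. \cite{Zhao} count the input signals needed when several kinds of agents coexist, but one signal may there drive many agents. To the best of our knowledge, these works leave open the following question: \emph{For which libraries is there a polynomial solution to $\mathcal P(\Gamma)$?}

We answer it in the manner of Schaefer's classification of satisfiability problems \cite{Schaefer}, using one integer $\kappa(\Gamma)\ge1$, which we call the \emph{load}. There are three main results. (i) If $\kappa\ge2$, then $\mathcal P(\Gamma)$ is NP-hard, even with unit costs; if $\kappa\ge3$, it remains so on strongly connected networks; and for large $\kappa$ it is NP-hard to approximate within $\frac12\ln\kappa-O(\ln\ln\kappa)$. (ii) Under a nesting condition on the channels (Assumption~1), which is automatic for single-channel types, $\mathcal P(\Gamma)$ is polynomial if $\kappa=1$, and approximable within $1+\ln(\kappa+1)$ in general. (iii) If all types are single-channel, or all channels are scalar, then $\mathcal P(\Gamma)$ is polynomial on strongly connected networks whenever $\kappa\le2$. For instance, consider SISO agents such that no pole of one type is a zero of another. Unless P${}={}$NP, leader selection is polynomial exactly when all the types have a pole in common.

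Section~II collects the computational tools and a controllability test. Section~III defines the load and proves (i) and (ii). Section~IV proves (iii), and Section~V computes the load of several libraries. Section~VI lists the questions that remain open.

\section{Preliminaries and Terminology}

A set function $f$ on a finite set $\mathcal E$ is a \emph{polymatroid function} if it is integer-valued, nondecreasing and submodular, and $f(\emptyset)=0$. It is a matroid rank function if, in addition, $f(\{p\})\le1$ for all $p$. A set $\cJ$ is \emph{spanning} if $f(\cJ)=f(\mathcal E)$. We use the following algorithms, in which set functions are given by evaluation oracles and costs are nonnegative.

\begin{proposition}\label{prop:alg}
The following can be computed in polynomial time.
\begin{enumerate}
\item[(a)] A cheapest set that is spanning for two matroid rank functions (by weighted intersection of the dual matroids \cite[Ch.~41]{Schrijver}).
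\item[(b)] A spanning set of cost at most $1+\ln k$ times the minimum, for a polymatroid function with $f(\{p\})\le k$ for all $p$ \cite{Wolsey}.
\item[(c)] Given weighted pairs of vectors over a fixed finite field, a collection of pairs of maximum weight whose vectors are jointly linearly independent (weighted linear matroid parity \cite{IK}).\fin
\end{enumerate}
\end{proposition}

Our reductions start from the next two results.

\begin{proposition}\label{prop:hard}
There are constants $\varepsilon_0,c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Given triples in $\mathcal X\times\mathcal Y\times\mathcal Z$, where $\mathcal X,\mathcal Y,\mathcal Z$ are disjoint sets of size $\ell$, it is NP-hard to distinguish whether there are $\ell$ disjoint triples or at most $(1-\varepsilon_0)\ell$ \cite{Petrank}.
\item[(b)] For every sufficiently large fixed $b$, the minimum set covering problem with sets of size at most $b$ is NP-hard to approximate within $\ln b-c_0\ln\ln b$ \cite{Trevisan}.\fin
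\end{enumerate}
\end{proposition}

We also need Rado's theorem \cite{Schrijver}: one can pick linearly independent vectors, one from each of finitely many lists, if and only if, for every $k$, any $k$ of the lists together span a space of dimension at least $k$.

\subsection{Structural Networks}

An input channel $p$ \emph{affects} an output channel $q$ of the same agent if the block $(q,p)$ of the transfer matrix $C_\tau(sI-A_\tau)^{-1}B_\tau$ is not identically zero. Since the types are controllable and observable, every input channel affects some output channel, and every output channel is affected by some input channel. The \emph{channel digraph} has the channels as vertices. Its edges are the links and the pairs $(p,q)$ such that $p$ affects $q$. Reachability and strong connectivity of a network refer to this digraph.

Let $\Lambda$ be the set of \emph{poles} of the library, i.e., of all eigenvalues of the matrices $A_\tau$. A \emph{marked agent} $(\tau,\cI,\cO)$ is a type together with a set $\cI$ of its input channels and a set $\cO$ of its output channels. Its \emph{value} at $\lambda\in\Lambda$ is
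\begin{equation}\label{eq:delta}
\delta_\lambda(\tau,\cI,\cO)=\rank\begin{bmatrix}\lambda I-A_\tau&B_{\tau,\cI}\\ C_{\tau,\cO}&0\end{bmatrix}-n_\tau .
\end{equation}
The agent is \emph{fully marked} if $\cI$ and $\cO$ contain all its channels. A \emph{bundle} is a finite multiset of marked agents, and its value is the sum of their values.

The value \eqref{eq:delta} is nondecreasing in $\cI$ and in $\cO$. By the Popov--Belevitch--Hautus (PBH) test,
\begin{equation}\label{eq:zero}
\delta_\lambda(\tau,\all,\emptyset)=\delta_\lambda(\tau,\emptyset,\all)=0.
\end{equation}
Columns of a matrix $Y$ that are independent modulo the columns of $X$ remain so when rows are appended. Hence,
\begin{equation}\label{eq:rows}
\rank\begin{bmatrix}X&Y\end{bmatrix}-\rank X\le\rank\begin{bmatrix}X&Y\\ Z&0\end{bmatrix}-\rank\begin{bmatrix}X\\ Z\end{bmatrix}.
\end{equation}
Taking $X=\lambda I-A_\tau$, $Y=B_\tau$ and $Z=C_\tau$ gives
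\begin{equation}\label{eq:pos}
\delta_\lambda(\tau,\all,\all)\ge-\delta_\lambda(\tau,\emptyset,\emptyset)=\dim\ker(\lambda I-A_\tau).
\end{equation}

A \emph{cut} of a network is a pair $(\cI,\cO)$ of sets of input and output channels such that every link that ends outside $\cI$ starts in $\cO$. A cut marks every agent, and we write $\delta_\lambda(\cI,\cO)$ for the value of the resulting bundle. Finally, the \emph{deficiency} of $\cJ$ at $\lambda$ is
\[
\df_\lambda(\cJ)=n-\rank\begin{bmatrix}\lambda I-A-BWC&B_\cJ\end{bmatrix},
\]
where the free entries of $W$ are treated as indeterminates.

\begin{proposition}\label{prop:test}
A set $\cJ$ is feasible if and only if every output channel is reachable from $\cJ$ and $\df_\lambda(\cJ)=0$ for all $\lambda\in\Lambda$. Moreover,
\begin{equation}\label{eq:cut}
\df_\lambda(\cJ)=\max\{-\delta_\lambda(\cI,\cO):\ (\cI,\cO)\text{ is a cut and }\cJ\subseteq\cI\},
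\end{equation}
and, for a fixed library, this number can be computed in polynomial time.\fin
\end{proposition}

Proposition~\ref{prop:test} is not new in substance. The criterion is a form of those in \cite{CM,AH,ZZ}, and \eqref{eq:cut} is a quantitative version of the fixed-mode test in \cite{AC}. A proof in our notation is given in the Appendix.

\section{Main Results}

In this section, we define the load, show that every library of load at least two is hard (Theorem~\ref{thm:hard}), and then give the corresponding algorithms (Theorem~\ref{thm:easy}).

By Proposition~\ref{prop:test}, each pole imposes a rank condition. Some of these conditions may follow from others, and a deficiency may be able to change only in steps larger than one. The load counts how many steps one channel can contribute after both effects are accounted for.

\begin{definition}\label{def:load}
A set $\Sigma\subseteq\Lambda$ is \emph{sufficient} if every bundle whose value is nonnegative on $\Sigma$ has a nonnegative value on all of $\Lambda$. Let $g_\lambda$ be the greatest common divisor of the values at $\lambda$ of all marked agents. For an input channel $p$ of a type $\tau$, let
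\[
k_\lambda(p)=\delta_\lambda(\tau,\{p\},\all)/g_\lambda .
\]
The \emph{load} of $\Gamma$ is
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\Gamma)=\min_{\Sigma\text{ sufficient}}\ \max_p\ \sum_{\lambda\in\Sigma}k_\lambda(p),
\end{equation}
where $p$ ranges over the input channels of all types.\fin
\end{definition}

The set $\Lambda$ is sufficient. The empty set is not, because an agent with no marked channel has a negative value at each of its poles. For the same reason, $g_\lambda\ge1$. The numbers $k_\lambda(p)$ are nonnegative integers. By \eqref{eq:zero}, \eqref{eq:pos} and the subadditivity of rank increments, for each $\lambda$ at least one of them is positive. Thus $\kappa\ge1$.

Whether a given set is sufficient is a question about homogeneous linear inequalities in the multiplicities of the marked agents. Hence, $\kappa$ can be found by solving finitely many linear programs. From now on, $\Sigma$ denotes an inclusion-minimal sufficient set that attains \eqref{eq:kappa}.

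\begin{theorem}\label{thm:hard}
There are absolute constants $\varepsilon,c,\kappa_0>0$ such that the following hold for every library $\Gamma$, even if all costs are equal to one.
\begin{enumerate}
\item[(a)] If $\kappa\ge2$, then $\mathcal P(\Gamma)$ is NP-hard to approximate within $1+\varepsilon$.
\item[(b)] If $\kappa\ge3$, the same is true on strongly connected networks.
\item[(c)] If $\kappa\ge\kappa_0$, then $\mathcal P(\Gamma)$ is NP-hard to approximate within $\frac12\ln\kappa-c\ln\ln\kappa$, even on strongly connected networks.\fin
\end{enumerate}
\end{theorem}

The reduction has to be built from whatever agents the library happens to contain. We first find bundles with prescribed values, then wire each bundle into a small network, and finally assemble these networks to imitate a set covering problem.

\begin{lemma}\label{lem:bundle}
Let $\lambda\in\Sigma$ and $t\in\{0,-g_\lambda\}$. There is a bundle that contains a fully marked agent, has value $t$ at $\lambda$, and has a nonnegative value on $\Sigma\setminus\{\lambda\}$.\fin
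\end{lemma}

\begin{pf}
Since $\Sigma\setminus\{\lambda\}$ is not sufficient, some bundle $\mathcal V$ is nonnegative on $\Sigma\setminus\{\lambda\}$ and negative at some pole. Since $\Sigma$ is sufficient, $\mathcal V$ is negative at $\lambda$. Denote its value there by $-a$.

The number $t$ is an integer combination of the values at $\lambda$ of the marked agents. Replace each coefficient by its nonnegative residue modulo $a$. This gives a bundle whose value at $\lambda$ is congruent to $t$ modulo $a$. Next, add $aM$ fully marked agents of every type, for a large positive integer $M$. The congruence is preserved and, by \eqref{eq:pos}, the value becomes positive at every pole. Finally, add copies of $\mathcal V$ until the value at $\lambda$ equals $t$. This does not decrease the value on $\Sigma\setminus\{\lambda\}$.
\end{pf}

Consider a bundle with a distinguished fully marked agent, called its \emph{hub}. Its \emph{module} is the network on the agents of the bundle that has a link from $q$ to $p$ whenever $q$ is marked or $p$ is marked.

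\begin{lemma}\label{lem:module}
A module is strongly connected, and its marked channels form a cut. At each pole, every cut of the module has a value that is either nonnegative or at least the value of the bundle.\fin
\end{lemma}

\begin{pf}
Every output channel is linked to the input channels of the hub, and the output channels of the hub are linked to every input channel. This gives strong connectivity. The marked channels form a cut by construction.

Now let $(\cI,\cO)$ be any cut. If $\cI$ contains all input channels, or $\cO$ contains all output channels, its value is nonnegative by \eqref{eq:zero} and monotonicity. Otherwise, some input channel lies outside $\cI$, which forces all marked output channels into $\cO$. Likewise, some output channel lies outside $\cO$, which forces all marked input channels into $\cI$. The claim follows by monotonicity.
\end{pf}

We use three kinds of modules, whose sizes depend only on $\Gamma$. For $\lambda\in\Sigma$, a \emph{$\lambda$-demand} and a \emph{$\lambda$-blocker} are the modules obtained from Lemma~\ref{lem:bundle} with $t=-g_\lambda$ and $t=0$, respectively. Informally, a demand lacks one step of rank at $\lambda$ and none elsewhere in $\Sigma$. A blocker transmits reachability but no rank at $\lambda$, much as a feedback loop turns a pole into a zero. Further, fix an input channel $p^*$ with $\sum_{\lambda\in\Sigma}k_\lambda(p^*)=\kappa$. A \emph{site} is the module of one fully marked agent of the type that contains $p^*$.

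\begin{lemma}\label{lem:sim}
Let $\mathcal S_1,\ldots,\mathcal S_N$ be sets with nonempty union $\mathcal U$. Suppose that $\mathcal U$ is colored with at most $\kappa$ colors, that no $\mathcal S_j$ contains two elements of the same color, and that the indices $1,\ldots,N$ are partitioned into nonempty groups. Call $\mathcal K\subseteq\{1,\ldots,N\}$ \emph{admissible} if it meets every group and $\{\mathcal S_j\}_{j\in\mathcal K}$ covers $\mathcal U$. Then one can construct in polynomial time a network over $\Gamma$ such that:
\begin{enumerate}
\item[(a)] every admissible $\mathcal K$ gives a feasible $\cJ$ with $|\cJ|=|\mathcal K|$;
\item[(b)] every feasible $\cJ$ gives, in polynomial time, an admissible $\mathcal K$ with $|\mathcal K|\le|\cJ|$.
\end{enumerate}
If there is only one group, the network is strongly connected.\fin
\end{lemma}

\begin{pf}
Assign a pole to each of the $\kappa$ colors, so that each $\lambda\in\Sigma$ is assigned to $k_\lambda(p^*)$ colors. Let $\lambda(e)$ be the pole assigned to the color of $e\in\mathcal U$. To \emph{join} one module to another means to link all output channels of the first hub to all input channels of the second hub.

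For each $j$, build a \emph{cell}. It consists of one $\lambda$-blocker for each $\lambda\in\Sigma$, in some order, followed by a site, and each of these modules is joined to the next. Arrange the cells of each group cyclically, and join the site of each cell to the first blocker of the next cell. For each $e\in\mathcal U$, take a $\lambda(e)$-demand $\mathcal Q_e$. Whenever $e\in\mathcal S_j$, link all output channels of the site of cell $j$ to all input channels of all agents in $\mathcal Q_e$. If there is only one group, also join every $\mathcal Q_e$ to the first blocker of cell $1$; by Lemma~\ref{lem:module}, the network is then strongly connected.

(a) Let $\cJ$ consist of the channel $p^*$ of the site of each cell $j\in\mathcal K$. The cells of a group form a strongly connected network that meets $\cJ$, and every demand is fed by some site. Hence, all channels are reachable from $\cJ$.

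Fix a cut $(\cI,\cO)$ with $\cJ\subseteq\cI$, and a pole $\lambda\in\Sigma$. The cut restricts to a cut of each module. By Lemma~\ref{lem:module}, each $\lambda$-demand contributes at least $-g_\lambda$ to $\delta_\lambda(\cI,\cO)$, and every other module contributes a nonnegative amount.

Suppose that $\mathcal Q_e$ contributes a negative amount, and charge it to an index $j\in\mathcal K$ with $e\in\mathcal S_j$. By \eqref{eq:zero}, some input channel of $\mathcal Q_e$ lies outside $\cI$. Hence, all output channels of the site of cell $j$ lie in $\cO$. Its channel $p^*$ lies in $\cI$, so this site contributes at least $k_\lambda(p^*)g_\lambda$. At most $k_\lambda(p^*)$ demands are charged to $j$, and therefore $\delta_\lambda(\cI,\cO)\ge0$. Since $\Sigma$ is sufficient, the cut is nonnegative at every pole. By Proposition~\ref{prop:test}, $\cJ$ is feasible.

(b) Put $j$ in $\mathcal K$ whenever $\cJ$ meets cell $j$. In addition, whenever $\cJ$ meets $\mathcal Q_e$, put in $\mathcal K$ the index of one set that contains $e$. Then $|\mathcal K|\le|\cJ|$. If there are several groups, no link enters the cells of a group from outside, so reachability forces $\mathcal K$ to meet each group. If there is one group, it is enough to note that $\cJ\ne\emptyset$.

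Suppose, on the contrary, that some $e$ is not covered, and let $\lambda=\lambda(e)$. Then $\cJ$ avoids $\mathcal Q_e$ and every cell $j$ with $e\in\mathcal S_j$. Define $(\cI,\cO)$ as follows.
\begin{itemize}
\item In $\mathcal Q_e$, and in the $\lambda$-blocker of each of these cells, take the marked channels.
\item In the modules that follow the $\lambda$-blocker within these cells, take no input channel and all output channels.
\item In all remaining modules, take all input channels and no output channel.
\end{itemize}
Then $\cJ\subseteq\cI$, and the links inside each module satisfy the cut condition. A link between two modules can end outside $\cI$ only if it enters $\mathcal Q_e$ or a module in the second item. It then starts at the hub of one of the chosen $\lambda$-blockers or of a module in the second item, and the output channels of these hubs lie in $\cO$. Thus $(\cI,\cO)$ is a cut. At $\lambda$, the module $\mathcal Q_e$ contributes $-g_\lambda$, the chosen blockers contribute zero, and so do all other modules, by \eqref{eq:zero}. By \eqref{eq:cut}, $\df_\lambda(\cJ)>0$, a contradiction.
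\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:hard}]
Take an instance of the problem in Proposition~\ref{prop:hard}(a). We may assume that every element lies in some triple. If there are $\ell$ disjoint triples, they cover all $3\ell$ elements. Conversely, list the triples of a cover of size $\ell+t$ in any order. Exactly $3t$ of their entries repeat an earlier element, so at least $\ell-2t$ triples consist of new elements only, and these triples are disjoint. Hence, it is NP-hard to distinguish whether the smallest cover has size $\ell$ or at least $(1+\varepsilon_0/2)\ell$.

For (a), apply Lemma~\ref{lem:sim} with the two color classes $\mathcal Y$ and $\mathcal Z$, with one set $\{y,z\}$ for each triple $(x,y,z)$, and with the triples grouped according to $x$. For (b), use the three color classes $\mathcal X,\mathcal Y,\mathcal Z$, the triples themselves as sets, and one group. In both cases, the admissible sets are the covers by triples. Thus, we can take $\varepsilon=\varepsilon_0/3$.

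For (c), let $b=\lfloor\sqrt{\kappa/\ln\kappa}\rfloor$. Take a set covering instance with sets of size at most $b$ and optimum $\omega$. Construct a family $\mathcal H$ of polynomially many colorings of its universe with $\kappa$ colors, such that any two elements get the same color in at most a fraction $1/\kappa$ of the colorings \cite{CW}. For each $h\in\mathcal H$, make a separate copy of the universe, colored by $h$. As its sets, take all nonempty subsets of the original sets on which $h$ is injective. Apply Lemma~\ref{lem:sim} to the disjoint union of these instances, with one group.

A set with $t$ monochromatic pairs splits into at most $1+t$ subsets on which $h$ is injective. The average of $t$ over $\mathcal H$ is at most $b^2/(2\kappa)\le1/(2\ln\kappa)$. So, the network has a feasible set of size at most $|\mathcal H|\,\omega\,(1+1/(2\ln\kappa))$. Conversely, a feasible set $\cJ$ gives a cover of every copy, and hence a cover of the original instance of size at most $|\cJ|/|\mathcal H|$. An approximation ratio $\alpha$ for $\mathcal P(\Gamma)$ therefore gives the ratio $\alpha(1+1/(2\ln\kappa))$ for set covering. Since $\ln b=\frac12\ln\kappa-O(\ln\ln\kappa)$, the claim follows from Proposition~\ref{prop:hard}(b).
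\end{pf}

We now turn to the algorithms, for which we impose the following condition.

\noindent\textbf{Assumption 1} For any two output channels of a type in $\Gamma$, the two sets of input channels that affect them are either disjoint or nested.\fin

The assumption holds for every type with at most two input channels, or with one output channel. It also holds when the transfer matrix is block diagonal or has no zero block.

\begin{theorem}\label{thm:easy}
Let $\Gamma$ satisfy Assumption~1. If $\kappa=1$, then $\mathcal P(\Gamma)$ can be solved in polynomial time. For every $\kappa$, a feasible set of cost at most $1+\ln(\kappa+1)$ times the minimum can be found in polynomial time.\fin
\end{theorem}

\begin{pf}
We express each of the two conditions in Proposition~\ref{prop:test} by a polymatroid function.

First, define a digraph on the output channels, with an edge from $q'$ to $q$ if $q'$ is linked to an input channel that affects $q$. For each of its non-top linked strongly connected components $\cN$, i.e., those with no entering edge, let $\mathcal R(\cN)$ be the set of input channels that affect a member of $\cN$. All output channels are reachable from $\cJ$ if and only if $\cJ$ meets every $\mathcal R(\cN)$.

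Suppose that $\mathcal R(\cN)$ and $\mathcal R(\cN')$ share a channel, where $\cN\ne\cN'$. This channel affects some $q\in\cN$ and some $q'\in\cN'$ of the same agent. By Assumption~1, we may assume that every channel that affects $q$ also affects $q'$. A predecessor of $q$ would then be a predecessor of $q'$, and would lie in both $\cN$ and $\cN'$. So $q$ has no predecessor, $\cN=\{q\}$, and $\mathcal R(\cN)\subseteq\mathcal R(\cN')$. Consequently, the distinct inclusion-minimal sets $\mathcal R(\cN)$ are disjoint. The number $f_0(\cJ)$ of these sets that $\cJ$ meets is a matroid rank function, and the reachability condition says that $\cJ$ is spanning for $f_0$.

Second, let
\[
f_1(\cJ)=\sum_{\lambda\in\Sigma}\frac{\df_\lambda(\emptyset)-\df_\lambda(\cJ)}{g_\lambda}.
\]
Each numerator is the rank of $B_\cJ$ modulo the columns of $\lambda I-A-BWC$, so it is nondecreasing and submodular. It is divisible by $g_\lambda$ because of \eqref{eq:cut}. Thus, $f_1$ is a polymatroid function that can be evaluated in polynomial time. The set of all input channels has zero deficiency. Hence, $\cJ$ is spanning for $f_1$ if and only if its deficiency vanishes on $\Sigma$. By \eqref{eq:cut} and sufficiency, this holds if and only if it vanishes on $\Lambda$.

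Now apply \eqref{eq:rows} with $X=\lambda I-A-BWC$, $Y=B_{\{p\}}$ and $Z=C$. On the right-hand side, row operations remove the term $BWC$, and \eqref{eq:zero} leaves
\[
\df_\lambda(\emptyset)-\df_\lambda(\{p\})\le k_\lambda(p)g_\lambda .
\]
Therefore, $f_1(\{p\})\le\kappa$ for every $p$.

The feasible sets are exactly the sets that are spanning for both $f_0$ and $f_1$. If $\kappa=1$, both are matroid rank functions and Proposition~\ref{prop:alg}(a) applies. In general, Proposition~\ref{prop:alg}(b) applies to $f_0+f_1$ with $k=\kappa+1$.
\end{pf}

Matroid intersection was used for input selection in \cite{Clark}, and the greedy method in \cite{Ols}. Together, the two theorems identify the libraries for which an exact method exists.

\begin{corollary}\label{cor:dich}
For every library that satisfies Assumption~1, and in particular for every library of single-channel types, $\mathcal P(\Gamma)$ is polynomially solvable if $\kappa(\Gamma)=1$ and NP-hard otherwise.\fin
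\end{corollary}

\begin{remark}\label{rem:need}
Unless P${}={}$NP, Assumption~1 cannot be dropped from Theorem~\ref{thm:easy}. Consider the type $\dot x_i=v_i+v_4$, $y_i=x_i$, $i=1,2,3$, with scalar channels. It has one pole, and its load is one. Given a set covering instance with sets of size three, take one agent for each set, and let its indices $i$ stand for the elements of that set. For each element, link all the outputs $y_i$ that stand for it to all the inputs $v_i$ that stand for it. Every state then has a free self-loop, so all deficiencies vanish, and the least size of a feasible set equals the least size of a cover. This is the mechanism behind the hardness proof in \cite{PKA}. Theorem~\ref{thm:hard} shows that hardness also arises when this mechanism is excluded.\fin
\end{remark}

\section{Polynomial Reduction to Matroid Parity for Strongly Connected Networks}

In a strongly connected network, every nonempty set $\cJ$ satisfies the reachability condition. Theorem~\ref{thm:hard}(b) shows that the problem is still hard if $\kappa\ge3$. In this section, we show that this threshold is exact for the two basic channel structures.

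\begin{theorem}\label{thm:two}
Suppose that all types in $\Gamma$ are single-channel, or that all their channels are scalar. If $\kappa\le2$, then $\mathcal P(\Gamma)$ can be solved in polynomial time on strongly connected networks.\fin
\end{theorem}

For a single-channel type, we write
\[
d_\tau(\lambda)=-\delta_\lambda(\tau,\emptyset,\emptyset),\qquad\rho_\tau(\lambda)=\delta_\lambda(\tau,\all,\all).
\]
By \eqref{eq:zero}, the other two markings have value zero, and by \eqref{eq:pos}, $0\le d_\tau(\lambda)\le\rho_\tau(\lambda)$.

\begin{pf}
The proof has two steps. In the first, we give each input channel at most $\kappa$ \emph{requests}, each with a list of vectors, so that the following holds: $\cJ$ has zero deficiency on $\Sigma$ if and only if the requests of the channels outside $\cJ$ can pick linearly independent vectors from their lists. Different poles use independent vector spaces, so we fix $\lambda\in\Sigma$. For a set $\cF$ of input channels, let $N(\cF)$ be the set of output channels linked to it. By \eqref{eq:cut} and monotonicity, $\df_\lambda(\cJ)=0$ if and only if
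\begin{equation}\label{eq:hall}
\delta_\lambda(\cF^c,N(\cF))\ge0\quad\text{for every }\cF\text{ disjoint from }\cJ .
\end{equation}

\emph{Single-channel types.} Identify the channels with their agents. For an agent $i$ of type $\tau$, let $d_i=d_\tau(\lambda)/g_\lambda$ and $\rho_i=\rho_\tau(\lambda)/g_\lambda$, and extend $d$ and $\rho$ additively to sets of agents. The inequality in \eqref{eq:hall} becomes
\begin{equation}\label{eq:hall2}
\rho(N(\cF)\setminus\cF)-d(\cF\setminus N(\cF))\ge0 .
\end{equation}
Give agent $i$ its own $\rho_i$ unit vectors, and $\rho_i=k_\lambda(i)$ requests. Each request lists the vectors of all in-neighbors of $i$. Of these requests, $\rho_i-d_i$ are \emph{flexible}, and also list the vectors of $i$.

Take any set of requests, and let $\cF$ be the set of their owners. If an owner $i$ lies in $N(\cF)$, or has a flexible request in the set, then its $\rho_i$ vectors are listed, and they are at least as many as its requests. Any other owner has at most $d_i$ requests in the set. So, the number of listed vectors minus the number of requests is at least the left-hand side of \eqref{eq:hall2}. Conversely, given $\cF$, take all requests of $\cF\cap N(\cF)$ and the non-flexible requests of $\cF\setminus N(\cF)$. They list only vectors of $N(\cF)$, so the same difference is at most the left-hand side of \eqref{eq:hall2}. Rado's theorem gives the required equivalence.

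\emph{Scalar channels.} Let $m$ be the number of input channels. By controllability, the space $\{(x,v):(\lambda I-A)x=Bv\}$ has dimension $m$. Regard the coordinates $v_p$ and the outputs $y_q=(Cx)_q$ as linear functionals on this space. By \eqref{eq:delta}, the common kernel of $\{v_p\}_{p\in\cF}$ and $\{y_q\}_{q\in\cO}$ has dimension $m-|\cF|-\delta_\lambda(\cF^c,\cO)$, where $\delta_\lambda$ again denotes the sum over the agents. These functionals therefore span a space of dimension
\begin{equation}\label{eq:dim}
|\cF|+\delta_\lambda(\cF^c,\cO).
\end{equation}
Give channel $p$ one request, which lists $v_p$ and all $y_q$ such that $q$ is linked to $p$. By \eqref{eq:dim}, Rado's condition is exactly \eqref{eq:hall}. If $k_\lambda(p)=0$, then \eqref{eq:dim} shows that all functionals together span dimension $m$, while those other than $v_p$ span dimension $m-1$. In that case, the request of $p$ can always pick $v_p$, and we discard it. Thus, $p$ keeps at most $k_\lambda(p)$ requests at $\lambda$.

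In both cases, the vectors form a direct sum of copies of finitely many configurations that depend only on $\Gamma$ and are defined over a number field. Reducing these modulo a prime ideal that preserves their nonzero minors, we may work over a fixed finite field.

In the second step, we couple the requests of each channel, following the idea used for gammoids in \cite{TLV}. Add dummy requests, each of which lists one new independent vector, until every channel has exactly two requests. Introduce a further independent vector $z_a$ for each request $a$, and fix $L>\sum_pc_p$. Form a pair $\{z_a,\phi\}$ of weight $L$ for each $\phi$ in the list of $a$. For each channel $p$, with requests $a$ and $a'$, form a pair $\{z_a,z_{a'}\}$ of weight $2L-c_p$.

An independent collection of pairs uses each $z_a$ at most once. The pairs of the second kind together use every $z_a$, so by the choice of $L$, a collection of maximum weight also uses every $z_a$. In a collection that uses every $z_a$, the pairs of the second kind define a set $\cJ$, and the other pairs pick independent vectors for all requests outside $\cJ$. Every such choice arises in this way, and its weight is a constant minus the cost of $\cJ$. Hence, Proposition~\ref{prop:alg}(c) finds a cheapest $\cJ$ with zero deficiency on $\Sigma$, and thus on $\Lambda$. If $\cJ\ne\emptyset$, it solves $\mathcal P(\Gamma)$. Otherwise, every single channel is feasible, and a cheapest one is optimal.
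\end{pf}

For single-channel types, all the vectors are unit vectors. The last step is then a weighted matching problem in a graph that need not be bipartite.

\section{Illustrative Examples}

We now specialize to leader selection, so all types in this section are single-channel. Here, $d_\tau(\lambda)$ is the geometric multiplicity of $\lambda$ as an eigenvalue of $A_\tau$. The number $\rho_\tau(\lambda)$ equals the normal rank $r_\tau$ of the transfer matrix, unless $\lambda$ is an invariant zero of $\tau$, in which case it is smaller. Corollary~\ref{cor:dich} and Theorems~\ref{thm:hard} and~\ref{thm:two} give the following classification.

\begin{center}
\begin{tabular}{c|c|c}
Load & Arbitrary networks & Strongly connected networks\\ \hline
$\kappa=1$ & polynomial & polynomial\\
$\kappa=2$ & NP-hard & polynomial\\
$\kappa\ge3$ & NP-hard & NP-hard
\end{tabular}
\end{center}

In common situations, the load can be read off directly.

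\begin{proposition}\label{prop:ex}
Let all types in $\Gamma$ be single-channel.
\begin{enumerate}
\item[(a)] If $\Gamma=\{\tau\}$, then $\kappa$ is the denominator, in lowest terms, of $\max_{\lambda\in\Lambda}d_\tau(\lambda)/\rho_\tau(\lambda)$.
\item[(b)] Suppose that no pole in $\Lambda$ is an invariant zero of any type. Then $\kappa=1$ if and only if all types have the same normal rank $r$ and have a common pole whose geometric multiplicity is $r$ in each of them.
\item[(c)] Under the hypothesis of (b), suppose that all types are SISO, and let $\mathcal T_\lambda$ be the set of types with pole $\lambda$. Then $\kappa$ is the number of distinct inclusion-maximal sets $\mathcal T_\lambda$.\fin
\end{enumerate}
\end{proposition}

\begin{pf}
(a) A bundle with $a$ unmarked and $b$ fully marked agents has value $b\rho_\tau(\lambda)-ad_\tau(\lambda)$. So, a set of poles is sufficient exactly when it contains a maximizer of $d_\tau/\rho_\tau$. At a maximizer, $k_\lambda=\rho_\tau(\lambda)/\gcd(d_\tau(\lambda),\rho_\tau(\lambda))$.

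(b) Here, $k_\lambda=r_\tau/g_\lambda\ge1$ for every type and every pole. If $\kappa=1$, then $\Sigma=\{\lambda\}$ and $r_\tau=g_\lambda$ for all $\tau$. An unmarked agent of any type is negative at some pole, and hence at $\lambda$. So $d_\tau(\lambda)$ is a positive multiple of $g_\lambda$ that is at most $r_\tau$, and it equals $r_\tau$. Conversely, if $\lambda$ is a common pole as stated, then $\delta_\mu\ge\delta_\lambda$ for every marked agent and every pole $\mu$. Thus, $\{\lambda\}$ is sufficient, and $g_\lambda=r$.

(c) All $k_\lambda$ equal one, so $\kappa$ is the least size of a sufficient set. If $\mathcal T_\mu\subseteq\mathcal T_\lambda$, then $\delta_\mu\ge\delta_\lambda$, so one pole for each maximal set is enough. Conversely, let $\mathcal T_\lambda$ be maximal. Take one unmarked agent of each type in $\mathcal T_\lambda$, and $|\mathcal T_\lambda|-1$ fully marked agents. This bundle is negative at $\mu$ exactly when $\mathcal T_\mu=\mathcal T_\lambda$, so every sufficient set contains such a pole.
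\end{pf}

\subsubsection*{Identical Agents}
Every SISO agent has load one, in agreement with \cite{CK}. So does the planar double integrator $\mathrm{diag}(1/s^2,1/s^2)$. In contrast,
\[
\mathrm{diag}\Big(\frac1s,\frac1{s+1}\Big)\qquad\text{and}\qquad\mathrm{diag}\Big(\frac1s,\frac1s,\frac1{s+1}\Big)
\]
have loads two and three, respectively. An agent of normal rank $r$ whose eigenvalues are simple and differ from its zeros has load $r$. With matrix-valued weights, leader selection for such agents is therefore NP-hard as soon as $r\ge2$, although all agents are identical.

\subsubsection*{Heterogeneous SISO Agents}
First-order agents $1/(s+a_1),\ldots,1/(s+a_k)$ with distinct $a_i$ have load $k$. One, two and three time constants thus give the three rows of the table. The reason is visible in a network where one leader feeds several followers and there are no other links. This network is structurally controllable exactly when the followers have distinct poles, so one leader can serve one follower of each type. On the other hand, the agents $1/(s(s+a_i))$ have load one for any finite set of values $a_i$, because they share the pole at the origin.

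Zeros can change the answer. Consider $1/(s(s+1))$ and $(s+1)/s^2$, and list the values at the poles $(0,-1)$. An unmarked agent of the second type has value $(-1,0)$. An unmarked agent of the first type, together with a fully marked agent of the second, has value $(0,-1)$. Both poles are therefore needed, and $\kappa=2$ in spite of the common pole.

A pole can also be implied by several others jointly. For $(s+2)/(s(s+1))$ and $(s+1)/(s(s+2))$, every marked agent satisfies $\delta_0=\delta_{-1}+\delta_{-2}$. Hence, $\{-1,-2\}$ is sufficient. Each type has a zero at one of these two poles, so $\kappa=1$.

Finally, suppose that every agent has a link to itself, as in the leader-selection problems of \cite{PKA}. Then every cut has a nonnegative value, by \eqref{eq:zero}, and only reachability matters, whatever the library. The hard instances above thus depend on the presence of agents without adjustable self-feedback.

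\section{Conclusions and Further Research}

We have shown that, for networks with independent link gains over a library that satisfies Assumption~1, the complexity of input selection is governed by the load of the library. The problem is polynomial for load one and NP-hard otherwise, and, unless P${}={}$NP, the best achievable approximation ratio grows as the logarithm of the load. For single-channel types and for scalar channels, strong connectivity makes exactly one further value of the load tractable.

Three questions are not settled here. The first is the classification of libraries of load one that violate Assumption~1, some of which are hard by Remark~\ref{rem:need}. The second is whether Theorem~\ref{thm:two} holds for arbitrary channel structures. The third is the factor of two between the leading terms of the approximation bounds. It would also be worthwhile to obtain a similar classification when the gains are dependent, for example when one scalar weight multiplies all the signals on a link, as in \cite{WCWT}.

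\section*{Appendix}

To prove Proposition~\ref{prop:test}, we use two facts on mixed matrices \cite[Ch.~4]{Murota}. Let each entry of a matrix be a constant or an indeterminate, with no indeterminate repeated. Its rank is the minimum, over all sets of rows and columns that together contain every indeterminate, of the size of the set plus the rank of the matrix left after deleting it. If the constants lie in a fixed number field, this rank can be computed in polynomial time.

\begin{pf}[Proof of Proposition~\ref{prop:test}]
We first prove \eqref{eq:cut}. Let $B$ have $m$ columns and $C$ have $r$ rows. By eliminating the identity blocks, we see that the mixed matrix
\[
\begin{bmatrix}\lambda I-A&B_\cJ&-B&0\\0&0&I_m&-W\\-C&0&0&I_r\end{bmatrix}
\]
has rank $m+r+n-\df_\lambda(\cJ)$. This gives the polynomial algorithm.

In the rank formula, nothing is gained by deleting a row or column without indeterminates. So we delete a set $\cI$ of rows of the middle block row and a set $\cO$ of columns of the last block column. The remaining rows and columns of these blocks are unit vectors. After eliminating them, the quantity to be minimized is
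\[
m+r+\rank\begin{bmatrix}\lambda I-A&B_\cJ&B_\cI\\C_\cO&0&0\end{bmatrix}.
\]
Each link is a full block of $W$, so all its rows lie in $\cI$ or all its columns lie in $\cO$. We may therefore discard incomplete channels from $\cI$ and $\cO$, and then add $\cJ$ to $\cI$, without increasing the rank. The minimum is thus taken over the cuts with $\cJ\subseteq\cI$. The last matrix splits over the agents and has rank $n+\delta_\lambda(\cI,\cO)$, which proves \eqref{eq:cut}.

Next, let $G(s)=C(sI-A)^{-1}B$. The closed-loop transfer matrix from all input channels to all output channels has the expansion
\begin{equation}\label{eq:series}
G+GWG+GWGWG+\cdots,
\end{equation}
whose blocks are sums over walks in the channel digraph. If \eqref{eq:net} is controllable, then the transfer from $u$ to each output channel is nonzero, because the channel is a nonzero block of $C$. Hence, each output channel is reachable from $\cJ$. The deficiencies vanish by the PBH test.

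Conversely, assume the two conditions, and work over the field $\mathbb R(W)$. Factor $\chi=\det(sI-A-BWC)$ as $\chi_c\chi_u$, where $\chi_c$ and $\chi_u$ are the monic characteristic polynomials of the controllable and uncontrollable parts. By Gauss's lemma, both are polynomials in $s$ and $W$. Also, $\chi$ has degree at most one in each entry of $W$.

Suppose that $\chi_u$ depends on an entry $w$, which connects a scalar output $y$ to a scalar input $v$. Let $L(s)$ be the closed-loop transfer function from $v$ to $y$ when $w=0$. Since $\chi=(1-wL)\,\chi|_{w=0}$, we have $L\ne0$. Consider the digraph on the scalar signals defined by the nonzero entries of $G$ and $W$. It contains a walk from $v$ to $y$. The channel of $y$, and hence the channel of $v$, is reachable from $\cJ$. Since the links are full blocks, $v$ itself is reachable from a scalar input of $\cJ$, and so is $y$.

Take a shortest path from such an input to $y$. The product of its link gains has a nonzero coefficient in the corresponding entry $T$ of \eqref{eq:series}, because a walk using the same links in another order would give a shorter path. Thus $T\ne0$.

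We have $T=T_0/(1-wL)$, where $T_0=T|_{w=0}$. Write $L=a/b$ in lowest terms, with $b$ monic and $\deg a<\deg b$. Over the field generated by the other gains, $b-wa$ is irreducible as a polynomial in $w$ and $s$, and it depends on both. It therefore does not cancel in $T=T_0b/(b-wa)$, and so it divides $\chi_c$. Then both $\chi_c$ and $\chi_u$ depend on $w$, which contradicts the bound on the degree of $\chi$.

Hence, $\chi_u$ does not depend on $W$. Setting $W=0$ shows that its roots lie in $\Lambda$. A root $\lambda$ would give $\df_\lambda(\cJ)>0$ by the PBH test. Therefore $\chi_u=1$, and \eqref{eq:net} is controllable for almost every real $W$.
\end{pf}

\end{document}
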